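# Near-Tight Bounds on Coresets for Fitting Circles and Spheres

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many nonnegatively weighted points are needed to preserve, within a factor $1\pm\varepsilon$, the sum of the distances from $n$ points in the plane to every circle. Varadarajan and Xiao showed that $\varepsilon^{-2}(\log n)^{O(1)}$ points suffice. For $\varepsilon$ between $1/n$ and a small constant, we prove the lower bound
$$\Omega\big(\varepsilon^{-4/5}\log^{1/5}n+\log n\,\log(1/\varepsilon)\big).$$
It holds for inputs with polynomially bounded integer coordinates, even when the coreset may use arbitrary points of the plane. We also show that it is optimal up to a constant factor whenever $\log n\ge\log^7(1/\varepsilon)$, and up to a factor $O(\log^{6/5}(1/\varepsilon))$ in the rest of the range.

The fractional power of $\log n$ disappears in higher dimensions. For spheres in fixed dimension $d\ge3$, small $\varepsilon$, and $n\ge\varepsilon^{-d-2}$, the optimal size has order $\varepsilon^{-2d/(d+3)}+\log n\log(1/\varepsilon)$, up to a power of $\log(1/\varepsilon)$ in the first term.

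## 1 Introduction

An instance of *sphere fitting* is a set $P$ of $n$ points in $\mathbb R^d$, possibly with repetitions. For the sphere $C$ with center $c$ and radius $r$, let
$$\operatorname{dist}(p,C)=\big|\,\|p-c\|-r\,\big|,\qquad \operatorname{cost}(P,C)=\sum_{p\in P}\operatorname{dist}(p,C).$$
The case $d=2$ is *circle fitting*.

For a finite set $S\subset\mathbb R^d$ with weights $w_q\ge0$, put $\operatorname{cost}(S,C)=\sum_{q\in S}w_q\operatorname{dist}(q,C)$. The *error* of $S$ at $C$ is $|\operatorname{cost}(S,C)-\operatorname{cost}(P,C)|$. We call $S$ an *$\varepsilon$-coreset* if its error is at most $\varepsilon\operatorname{cost}(P,C)$ at every sphere. This is the $L_1$ coreset of [17], and it need not be a subset of $P$.

Throughout, $d\ge2$ is fixed, implicit constants depend only on $d$, and $\varepsilon_0>0$ is a sufficiently small constant depending on $d$. We write
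$$\alpha=\frac{2d}{d+3},$$
so that $\alpha=4/5$ in the plane.

### 1.1 Previous Work.

Har-Peled [8] gave a linear-time approximation scheme for circle fitting and left open whether small coresets exist. Varadarajan and Xiao [17] answered this through a general passage from $L_\infty$ coresets to bounds on total sensitivity. For circles, their argument gives total sensitivity $O(\log n)$ and coresets of size $O(\varepsilon^{-2}\log^3n)$. Sharper analyses of sensitivity sampling [7, 4] lower the size to $O(\varepsilon^{-2}\log n\log\log n)$.

For fitting two lines, a geometric progression on a line has total sensitivity $\Omega(\log n)$ [18]; see Xiao's thesis [19] for the sensitivity of circle fitting. A lower bound on sensitivity limits the sampling method, but does not by itself bound the size of an arbitrary coreset.

Hyperplanes are limits of spheres, and coresets for hyperplanes correspond to approximations of zonoids by zonotopes (see [11]). For that problem the answer is $\Theta(\varepsilon^{-\alpha})$, with no dependence on $n$. The lower bound is due to Bourgain, Lindenstrauss and Milman [3]. Matoušek [14] matched it for $d\ge4$, and Siegel [16] removed the remaining logarithms for $d=2,3$.

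A sphere on the real line is a pair of points, so sphere fitting there is the 2-median problem. Huang, Huang, Huang and Wu [10] proved an $\Omega(1/\varepsilon)$ lower bound for it, with $n$ unrestricted. They pin one center and use groups of points whose scales grow, and whose masses shrink, geometrically. Our planar example borrows this arrangement.

### 1.2 Our Results and Techniques.

Our main result is the planar lower bound
$$\Omega\big(\varepsilon^{-4/5}\log^{1/5}n+\log n\log(1/\varepsilon)\big)\qquad\text{for }1/n\le\varepsilon\le\varepsilon_0 .$$
We complement it by showing that every planar input has a weighted subset of size
$$O\big(\varepsilon^{-4/5}\log^{1/5}n+\log n\log(1/\varepsilon)+\varepsilon^{-4/5}\log^{7/5}(1/\varepsilon)\big)$$
that is an $\varepsilon$-coreset. The two bounds agree when $\log n\ge\log^7(1/\varepsilon)$. For instance, at $\varepsilon=1/\log^2n$ the optimal size is $\Theta(\log^{9/5}n)$ for circles, against $\Theta(\log^{8/5}n)$ for lines.

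For $d\ge3$ we prove the upper bound $O(\varepsilon^{-\alpha}\log^4(1/\varepsilon)+\log n\log(1/\varepsilon))$. When $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-d-2}$, only the factor $\log^4(1/\varepsilon)$ can be improved. Our upper bounds assert existence, and we make no claim about running time.

The exponent $1/5$ has a simple origin. An input can occupy $K=\Theta(\log n)$ scales around the origin, each carrying a $1/K$ share of the cost. We show that circles through the origin can examine these scales separately. A typical scale must then be represented to relative accuracy $K\varepsilon$, which takes $K(K\varepsilon)^{-\alpha}$ points in all. This grows with $K$ only if $\alpha<1$, that is, only in the plane.

To separate the scales we use inversion, which turns circles through the origin into lines. We then build a test function from the Radon transform, as is customary in discrepancy lower bounds [15]. The main work is to show that the test function survives the distortion of distances under inversion, wherever the coreset places its points.

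The upper bounds use repeated partial coloring, as in [14, 16], and a decomposition into shells, as in [6]. The main new step splits the input into a constant number of parts. On each part, the distance to a sphere through the origin is a sum of three terms that can be controlled separately.

**Organization of the article.** Section 2 fixes notation and collects the tools from discrepancy theory. Section 3 proves the lower bounds and uses only the notation of Section 2. Section 4 proves the upper bounds, and Section 5 lists some open questions.

## 2 Preliminaries: Thinning by Partial Coloring

For a sphere with center $c$ and radius $r$, write
$$D(p)=\|p-c\|-r,\qquad f=|D|,\qquad Q(p)=\|p-c\|^2-r^2=D(p)\,(D(p)+2r).$$
Let $U(p)=\|p\|^2$, and let $\mathcal Q$ be the space spanned by $U$ and the affine functions. If the sphere passes through the origin, then $r=\|c\|$ and $Q=U+L$ with $L(p)=-2\langle c,p\rangle$. We also write $z_-=\max\{-z,0\}$ and
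$$H_r(x)=\sqrt{x^2+r^2}-r=\frac{x^2}{\sqrt{x^2+r^2}+r}.$$
For $x\ge0$ the function $H_r$ is increasing and convex, and $H_r(tx)\le t^2H_r(x)$ for $t\ge1$.

A *constraint* on $x\in\mathbb R^m$ is an inequality $|\langle x,v\rangle|\le\lambda\|v\|_2$ with $\lambda\ge 0$. Its *price* is $e^{-\lambda^2/16}$. In particular, a homogeneous linear equation has price $1$.

**Fact 2.1 (Lovett and Meka [12]).** *If finitely many constraints have total price at most $m/16$, then some $x\in[-1,1]^m$ satisfies them and has at least $m/4$ coordinates equal to $-1$.*

The theorem in [12] gives $m/2$ coordinates arbitrarily close to $\pm1$. The form above follows by compactness and, if necessary, a change of sign.

**Fact 2.2 ([2]).** *For constant $e$, any $t$ semialgebraic sets of bounded complexity in $\mathbb R^e$, or in the unit sphere $\mathbb S^e$, determine $O(t^e)$ membership patterns.*

**Fact 2.3 (Packing lemma [9], [15, Ch. 5]).** *Suppose a set system on a finite ground set induces $O(t^d)$ subsets on any $t$ elements. Then a subfamily whose members pairwise differ on at least a $\tau$ fraction of the ground set has size $O(\tau^{-d})$.*

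**Fact 2.4 ([5], [15, Ch. 5]).** *Any $m$ points in $\mathbb R^d$ have a spanning path such that each set $\{F>0\}$ with $F\in\mathcal Q$ separates the endpoints of $O(m^{1-1/d})$ edges.*

**Fact 2.5 (Auerbach's lemma).** *A finite-dimensional normed space has a basis of unit vectors $F_a$ such that every $G=\sum_ag_aF_a$ satisfies $|g_a|\le\|G\|$ for all $a$.*

We shall thin a finite set $A$ in *rounds*, guided by a function $s>0$ with $\sum_{p\in A}s(p)=O(1)$. Initially $S=A$ and all weights are $1$. In a round, let $m=\lfloor|S|/2\rfloor$, and let $B$ consist of the $m$ points of $S$ with the smallest values of $w_ps(p)$. We choose $x\in[-1,1]^B$ by Fact 2.1, replace $w_p$ by $(1+x_p)w_p$ for $p\in B$, and discard points of weight zero. The weighted sum of a function $F$ changes by
$$\mathcal E(F)=\sum_{p\in B}x_pw_pF(p).$$
To *preserve* $F$ is to impose $\mathcal E(F)=0$. We always preserve $s$ and the constant function $1$. Hence in every round
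$$w_ps(p)=O(1/m)\qquad(p\in B).\tag{2.1}$$
Each round discards a constant fraction of $S$, so the values of $m$ decrease geometrically.

The next lemma adapts Matoušek's chaining argument [13]; compare also [14, 16].

**Lemma 2.1.** *Let $Y$ be a subset of the unit ball of $\mathbb R^d$ or of $\mathbb S^d$, and let $c$ range over a subset of $\mathbb R^d$ or of $\mathbb S^d$. Let $\Psi(y,c)$ be semialgebraic of bounded complexity and $O(1)$-Lipschitz in $y\in Y$. Given at most $N$ pairs $(y_p,z_p)\in Y\times[-1,1]$ and a number $k\ge1$, there are constraints of total price $O(k)$ that force every $x$ with entries in $[-1,1]$ to satisfy*
$$\sup_c\Big|\sum_px_pz_p\Psi(y_p,c)\Big|=O\big(N^{1/2}k^{-3/(2d)}\big).$$

*Proof.* Partition $Y$ into $O(k)$ cells of diameter at most $k^{-1/d}$, and choose a representative in each. Let $y_p'$ be the representative of the cell containing $y_p$. Impose $\sum x_pz_p=0$ on each cell. The sum in the lemma then equals $\Lambda k^{-1/d}\langle x,v_c\rangle$, where
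$$v_c(p)=\Lambda^{-1}k^{1/d}z_p\big(\Psi(y_p,c)-\Psi(y_p',c)\big).$$
For a suitable constant $\Lambda$, these entries lie in $[-1,1]$.

Associate with $c$ the set of pairs $(p,t)$ such that $v_c(p)>t$, where $t$ runs over an arbitrarily fine uniform grid in $[-1,1]$. Facts 2.2 and 2.3 show that a family of vectors $v_c$ at pairwise $\ell_1$ distance more than $\tau N$ has size $O(\tau^{-d})$. So for $\tau_i=4^{-i}k^{-1/d}$, the vectors $v_c$ have an $\ell_1$ net $V_i$ of radius $\tau_iN$ and size $O(4^{di}k)$.

Impose $\langle x,v\rangle=0$ for $v\in V_0$. For $i\ge1$ and $v\in V_i$, let $v'$ be an $\ell_1$-nearest member of $V_{i-1}$, and impose
$$|\langle x,v-v'\rangle|\le8\sqrt{di}\,\|v-v'\|_2 .$$
Stop at the first $i$ with $\tau_iN\le N^{1/2}k^{-1/(2d)}$. The total price is $O(k\sum_i4^{di}e^{-4di})=O(k)$. Since $\|v-v'\|_2^2\le2\tau_{i-1}N$, summing along the chain from $v_c$ to $V_0$ gives $|\langle x,v_c\rangle|=O(N^{1/2}k^{-1/(2d)})$. □

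## 3 Lower Bounds

**Theorem 3.1.** *Let $1/n\le\varepsilon\le\varepsilon_0$. There is a set of $n$ distinct points in $\mathbb Z^2$, with coordinates of magnitude at most $n^4$, for which every $\varepsilon$-coreset has size*
$$\Omega\big(\varepsilon^{-4/5}\log^{1/5}n+\log n\log(1/\varepsilon)\big).$$

**Theorem 3.2.** *Let $d\ge3$, $\varepsilon\le\varepsilon_0$ and $n\ge\varepsilon^{-d-2}$. There is an $n$-point instance in $\mathbb R^d$ for which every $\varepsilon$-coreset has size $\Omega(\varepsilon^{-\alpha}+\log n\log(1/\varepsilon))$.*

We use two examples. For the first, write $q^*=q/\|q\|^2$ for inversion in the plane. Given integers $N\ge2$ and $K\ge1$, let
$$X=\big\{(1+a/N,\;a'/N)^*:\ a,a'\in\{0,\dots,N-1\}\big\}.$$
Points of $X$ have norm in $(1/\sqrt5,1]$. For $0\le i<K$, call the points of $4^iX$ the *sites of layer $i$*. Let $P_{K,N}$ contain $4^{K-1-i}$ copies of each site of layer $i$, and put $V=KN^24^{K-1}$. For every circle $C$ through the origin,
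$$\operatorname{cost}(P_{K,N},C)\le\sum_{p\in P_{K,N}}\|p\|\le V.$$

**Lemma 3.1.** *There is a constant $b\in(0,1]$ with the following property. If $2\le N\le b(K\varepsilon)^{-2/5}$, and $S$ has error at most $3\varepsilon V$ for $P_{K,N}$ at every circle through the origin, then $|S|>KN^2/2$.*

**Lemma 3.2.** *Let $d\ge2$ and $1/n\le\varepsilon\le\varepsilon_0$. There are $n$ distinct integer points on a coordinate axis of $\mathbb R^d$, of norm at most $n^4$, for which every $\varepsilon$-coreset has size $\Omega(\log n\log(1/\varepsilon))$.*

The lemmas are proved in Sections 3.1 and 3.2. The theorems follow from them quickly.

*Proof of Theorem 3.1.* It suffices to obtain the two terms separately, and Lemma 3.2 gives the second. Set $K=\lfloor\frac15\log_4n\rfloor$ and $N=\lfloor b(K\varepsilon)^{-2/5}\rfloor$. If $N<2$, then $1/\varepsilon=O(\log n)$ and the second term dominates.

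Otherwise $P_{K,N}$ has at most $N^24^K\le\varepsilon^{-4/5}n^{1/5}\le n$ points. Add copies of the origin until there are $n$; these contribute nothing at circles through the origin. Move each point by at most $n^{-2}$ so that the points become distinct members of $n^{-3}\mathbb Z^2$. Every cost changes by at most $1/n\le\varepsilon V$. An $\varepsilon$-coreset of the new set therefore satisfies the hypothesis of Lemma 3.1, and has size $\Omega(KN^2)=\Omega(\varepsilon^{-4/5}K^{1/5})$. Finally, scale by $n^3$. □

*Proof of Theorem 3.2.* Again Lemma 3.2 gives the second term. For the first we use the theorem of [3]: if $\sum_{i=1}^m|\langle u,z_i\rangle|=(1\pm O(\varepsilon))\|u\|$ for all $u\in\mathbb R^{d+1}$, then $m=\Omega(\varepsilon^{-\alpha})$.

The norm $\|u\|$ is a constant multiple of the average of $|\langle u,z\rangle|$ over the upper unit hemisphere. Move each $z$ by $O(\varepsilon)$ to one of $O(\varepsilon^{-d})$ unit vectors whose last coordinate is at least $\varepsilon$. Write these vectors as multiples of vectors $(p,1)$ with $\|p\|\le1/\varepsilon$. We obtain weights of total $W=O(1)$ such that
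$$\sum_pw_p|\langle u,(p,1)\rangle|=(1\pm O(\varepsilon))\|u\|.$$
Round the weights to multiples of $W/n$, keeping their total. This changes the sum by $O(\varepsilon^{-d-1}\|u\|/n)=O(\varepsilon\|u\|)$, and the multiplicities $nw_p/W$ define an $n$-point instance. A coreset for this instance also approximates the cost of every hyperplane, by passage to the limit. Hence [3] applies to it. □

### 3.1 Separating the Layers.

We first construct a signed combination of circles that detects a prescribed subset of $X$.

**Lemma 3.3.** *Let $Y\subseteq X$ and $0<\gamma\le1/2$. There is a signed measure $\lambda$ on the circles through the origin, of total variation $O(\gamma^{-3/2}N^{5/2})$, such that $\Phi(q)=\int\operatorname{dist}(q,C)\,d\lambda(C)$ satisfies*
$$\Phi(q)=2\|q\|^2\,\mathbf 1_Y(q)+O\big(\gamma\min\{\|q\|^2,1\}\big)$$
*for every $q\ne0$ with $\|q^*-p^*\|\ge1/(3N)$ for all $p\in Y\setminus\{q\}$.*

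*Proof.* Let $\omega=(\cos\theta,\sin\theta)$. Let the pair $(\theta,t)$, with $t>0$, denote the circle with center $c=\omega/(2t)$ and radius $1/(2t)$. For this circle,
$$tQ(q)=\|q\|^2\big(t-\langle\omega,q^*\rangle\big)=D+tD^2 .$$
Since $1+tD\ge1/2$, taking absolute values gives
$$\operatorname{dist}(q,C)=\|q\|^2\,\big|t-\langle\omega,q^*\rangle\big|-tD|D|.\tag{3.1}$$

Fix a smooth $\phi\ge0$ supported in $(0,1)$ with $\int\phi=1$. Fix a smooth $\beta$ supported in $[-1,1]$ with $\beta''(0)=1$. Put $\delta=\gamma/N$ and $t_p=\langle\omega,p^*\rangle$, and let $\lambda$ have density
$$\lambda(\theta,t)=\delta^{-2}\phi(\theta)\sum_{p\in Y}\beta^{(4)}\Big(\frac{t-t_p}{\delta}\Big).$$
Call $[t_p-\delta,t_p+\delta]$ the *window* of $p$. For $0<\theta<1$, all windows lie in $[1/4,3]$, so the radii lie in $[1/6,2]$. For fixed $\theta$, each number $t$ lies in $O(N)$ windows, because a strip of width $2\delta$ contains $O(N)$ points of the grid $X^*$.

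**A decay estimate.** If $\phi_0$ is smooth on the unit circle and $\beta_0$ is smooth with compact support, then
$$\int\phi_0(\theta)\,\beta_0''(\langle\omega,z\rangle)\,d\theta=O\big((1+\|z\|)^{-3}\big).\tag{3.2}$$
Indeed, for large $\|z\|$ the integrand is supported on two arcs, on which $u=\langle\omega,z\rangle/\|z\|$ is a uniformly smooth coordinate. Two integrations by parts in $u$ gain a factor $\|z\|^{-2}$, and the support has length $O(1/\|z\|)$.

**The total variation.** The autocorrelation of $\beta^{(4)}$ is the second derivative of a smooth function with compact support. Integrating first in $t$ and then using (3.2), we get
$$\iint\lambda^2=O(\delta^{-3})\sum_{p,p'\in Y}\big(1+\|p^*-p'^*\|/\delta\big)^{-3}=O(\delta^{-3}N^2).$$
The support of $\lambda$ has bounded area, so Cauchy–Schwarz gives the stated bound.

**Distant points.** Since $\beta^{(4)}$ is orthogonal to cubic polynomials, any continuous function $F(t)$ satisfies
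$$\delta^{-2}\int F(t)\,\beta^{(4)}\Big(\frac{t-t_p}\delta\Big)dt=O\Big(\delta^{-1}\inf_{\deg\pi\le3}\ \sup_{|t-t_p|\le\delta}|F(t)-\pi(t)|\Big).\tag{3.3}$$
If $\|q\|>5$, then $q$ is outside all our circles and $\|q-c\|\ge3$. Thus $\operatorname{dist}(q,C)=D$ and $\partial_t^4D=O(1)$. By (3.3), $\Phi(q)=O(N^2\delta^3)=O(\gamma)$. From now on assume $\|q\|\le5$.

**The main term.** After two integrations by parts in $t$, the first term of (3.1) contributes
$$2\|q\|^2\sum_{p\in Y}\int\phi(\theta)\,\beta''\big(\langle\omega,q^*-p^*\rangle/\delta\big)\,d\theta .$$
A summand with $p=q$ equals $1$. By (3.2) and the separation hypothesis, the other summands total $O(\gamma^3)$.

**The remainder.** It remains to show that $tD|D|$ contributes $O(\gamma\|q\|^2)$. Where $q\ne c$, we have
$$\partial_tD=O(\|q\|^2),\qquad\partial_t^4D=O\big(\|q\|^2\|q-c\|^{-3}\big).\tag{3.4}$$
For $\|q\|\ge1/12$ this follows from the chain rule. For $\|q\|\le1/12$, the function $D$ is smooth in $(q,\theta,t)$. Its value at $q=0$ is $0$ and its gradient in $q$ there is $-\omega$. Neither depends on $t$, so the $t$-derivatives of $D$ vanish to second order at $q=0$. This proves (3.4).

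Fix $\theta$. The windows in which $D$ has a zero are the $O(N)$ windows containing $\langle\omega,q^*\rangle$. On each of them $|D|=O(\delta\|q\|^2)$. By (3.3), together they contribute $O(N\delta\|q\|^4)=O(\gamma\|q\|^2)$.

On any other window, $tD|D|=\pm(tQ-D)$ with a fixed sign, and $tQ$ is affine in $t$. So only $D$ matters in (3.3). Use the first bound of (3.4) if $c$ comes within distance $\delta$ of $q$ on the window, and the second bound otherwise. In both cases the window contributes at most
$$O\big(\|q\|^2\delta^{-1}\big)\int_{t_p-\delta}^{t_p+\delta}\big(1+\|q-c\|/\delta\big)^{-3}dt .$$
Now sum over the windows and integrate in $\theta$. Each $t$ is counted $O(N)$ times, and the map $(\theta,t)\mapsto c$ is bi-Lipschitz on our range. The total is therefore
$$O\big(\|q\|^2N\delta^{-1}\big)\int_{\mathbb R^2}\big(1+\|q-c\|/\delta\big)^{-3}dc=O(\|q\|^2N\delta)=O(\gamma\|q\|^2).\qquad\square$$

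*Proof of Lemma 3.1.* Write $P=P_{K,N}$. Letting the radius of a circle through the origin tend to zero, we find that $\sum_{q\in S}w_q\|q\|\le4V$.

Say that $q\in S\setminus\{0\}$ *covers* the site $4^ip$ if $\|4^iq^*-p^*\|<1/(3N)$. This forces $5/6<4^i\|q^*\|<\sqrt5+1/6$, which determines $i$. The grid spacing then determines $p$. So each point of $S$ covers at most one site.

Suppose that $|S|\le KN^2/2$. Then at least half of the sites are uncovered. Apply Lemma 3.3 to $Y_i=\{p\in X:4^ip\text{ is uncovered}\}$, and dilate the resulting circles by $4^i$. If $\Phi_i$ is the function given by the lemma, the dilated measure produces the function $4^i\Phi_i(q/4^i)$. Let $\lambda$ be the sum of these $K$ measures.

The separation hypothesis holds at $q/4^i$ for every nonzero $q\in S$, by the definition of $Y_i$. It also holds when $q$ is a site. In layer $i$ this is due to the grid spacing, and in the other layers $\|4^iq^*\|$ is either at least $4$ or less than $0.6$. Moreover,
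$$\sum_i\min\{4^{-i}\|q\|^2,\,4^i\}=O(\|q\|).$$
Hence $\int\operatorname{dist}(q,C)\,d\lambda=O(\gamma\|q\|)$ for all $q\in S\cup P$, apart from an extra term $2\cdot4^{-i}\|q\|^2\ge\frac25 4^i$ at each uncovered site of layer $i$. Counting multiplicities,
$$\int\big(\operatorname{cost}(P,C)-\operatorname{cost}(S,C)\big)\,d\lambda(C)\ge V/5-O(\gamma V).$$
Fix a constant $\gamma$ that makes the right side at least $V/10$. The left side is at most $3\varepsilon V\cdot O(KN^{5/2})=O(b^{5/2}V)$. For small $b$ this is a contradiction. □

### 3.2 Points on a Line.

Here we use a test function of controlled sign, in the manner of the classical Chebyshev–Markov–Stieltjes separation theorem for quadrature nodes.

*Proof of Lemma 3.2.* Let $J=\lfloor\eta\ln(1/\varepsilon)\rfloor\ge1$ for a small constant $\eta$, and let $I=\lfloor\frac13J\ln n\rfloor$. Choose $Z$ so that the numbers $Ze^{-3i/(2J)}$, for $0\le i\le I$, sum to $n$. Each is at least $\sqrt n/(I+1)\ge1$. Round them up or down to integers $n_i$ with sum $n$. Let $P$ have $n_i$ points at position $e^{i/J}$ on the first axis.

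To form the actual instance $P'$, replace the points at $e^{i/J}$ by $n_i$ consecutive multiples of $n^{-3}$, starting at $n^{-3}\lceil n^3e^{i/J}\rceil$. These points are distinct, and scaling by $n^3$ makes them integers of the required size. Each position has grown by a factor of at most $1+n^{-2}$.

Let $S$ be an $\varepsilon$-coreset of $P'$. Every hyperplane containing the axis has cost zero and is a limit of spheres. So all points of $S$ with positive weight lie on the axis. Let $C_r$ have center $(0,r,0,\dots,0)$ and radius $r$. A point at position $x$ on the axis has distance $H_r(|x|)$ from $C_r$. It follows that
$$|\operatorname{cost}(S,C_r)-\operatorname{cost}(P,C_r)|\le3\varepsilon\operatorname{cost}(P,C_r).$$

Represent a point at $x\neq0$ of weight $w$ by a mass $w|x|^{3/2}/Z$ at $\ln|x|$. This defines measures $\mu_P$ and $\mu_S$ on $\mathbb R$. The measure $\mu_P$ has a mass in $[1/2,2]$ at each point $i/J$. Put
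$$g(z)=e^{-3z/2}\big(\sqrt{1+e^{2z}}-1\big),\qquad\text{so that}\quad 0<g(z)\le e^{-|z|/2}.$$
Then $Z^{-1}e^{v/2}\operatorname{cost}(P,C_{e^v})=\int g(u-v)\,d\mu_P(u)=O(J)$, and the same identity holds for $S$ and $\mu_S$. Thus, for all real $v$,
$$\int g(u-v)\,d(\mu_P-\mu_S)(u)=O(\varepsilon J).\tag{3.5}$$

Let $\zeta=3/2+\mathrm i\xi$. Substituting $x=e^z$, integrating by parts, and evaluating a beta integral gives
$$\hat g(\xi)=\int g(z)e^{-\mathrm i\xi z}dz=\frac1\zeta\int_0^\infty\frac{x^{1-\zeta}}{\sqrt{1+x^2}}\,dx=\frac{|\Gamma(1/4+\mathrm i\xi/2)|^2}{2\sqrt\pi\,\zeta}.$$
This never vanishes, and $|\hat g(\xi)|=\Omega(e^{-2|\xi|})$ by Stirling's formula. Also $\hat g'$ is bounded, because $g$ decays exponentially.

Now let
$$\Phi(u)=(1-4J^2u^2)\Big(\frac{\sin\pi Ju}{\pi Ju}\Big)^4 .$$
Both $\Phi$ and $u\Phi$ have $L_2$ norm $O(1)$, and $\hat\Phi$ is supported in $[-4\pi J,4\pi J]$. Define $\lambda$ by $\hat\lambda=\hat\Phi/\hat g$. Then $\Phi=\lambda*g$. By Cauchy–Schwarz and Plancherel,
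$$\|\lambda\|_1=O\big(\|\hat\lambda\|_2+\|\hat\lambda'\|_2\big)\le e^{O(J)} .$$
Integrating (3.5) against a translate of $\lambda$ gives, when $\eta$ and $\varepsilon_0$ are small,
$$\Big|\int\Phi(u-i/J)\,d(\mu_P-\mu_S)(u)\Big|\le\varepsilon e^{O(J)}<\tfrac12 .$$

We have $\Phi(0)=1$, and $\Phi$ vanishes at all other multiples of $1/J$. So for $0\le i\le I$ the integral against $\mu_P$ is at least $1/2$, and the integral against $\mu_S$ must be positive. But $\Phi(u)\le0$ for $|u|\ge1/(2J)$. Hence $\mu_S$ has an atom in each of the $I+1$ disjoint intervals $|u-i/J|<1/(2J)$. □

## 4 Upper Bounds

**Theorem 4.1.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. Every $n$-point instance in $\mathbb R^d$ has a weighted subset that is an $\varepsilon$-coreset and has size*
$$O\big(\varepsilon^{-4/5}(\log^{1/5}n+\log^{7/5}(1/\varepsilon))+\log n\log(1/\varepsilon)\big)\quad\text{if }d=2,$$
$$O\big(\varepsilon^{-\alpha}\log^4(1/\varepsilon)+\log n\log(1/\varepsilon)\big)\quad\text{if }d\ge3.$$

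The theorem rests on two special cases. The first treats many scales, but only spheres through the origin. The second treats all spheres, but only one scale.

**Lemma 4.1.** *Let $|P|\le n$ and $1/n\le\varepsilon\le1/2$. There is a weighted subset of $P$, of total weight $|P|$, with error $O(\varepsilon\operatorname{cost}(P,C))$ at every sphere $C$ through the origin. Its size is $O(\varepsilon^{-4/5}\log^{1/5}n+\log n\log(1/\varepsilon))$ if $d=2$, and $O(\varepsilon^{-\alpha}\log^4(1/\varepsilon)+\log n\log(1/\varepsilon))$ if $d\ge3$.*

**Lemma 4.2.** *Let $A$ be a finite set in the ball of radius $\rho$ about the origin, and let $0<\varepsilon\le 1/2$. There is a weighted subset of $A$, of size $O(\varepsilon^{-\alpha}\log^{\alpha/2}(1/\varepsilon))$, whose error is $O(\varepsilon\operatorname{cost}(A,C))$ when $r\ge\rho/8$ and $O(\varepsilon\operatorname{cost}(A,C)+\varepsilon\rho|A|)$ when $r<\rho/8$.*

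*Proof of Theorem 4.1.* Write $\kappa=\operatorname{cost}(P,C)$. It suffices to achieve error $O(\varepsilon\kappa)$ and then rescale $\varepsilon$.

We choose the origin by the peeling argument of [17, Lemma 3.1]. By [1], every finite set has a subset of size $O(1)$ that retains at least half of the maximum distance to each sphere. Remove such subsets from $P$ until nothing is left. This takes $\Omega(n)$ steps. Place the origin at a point removed in the last step. For any sphere, each removed subset contains a point at distance at least $f(0)/2$ from it. Therefore
$$f(0)=O(\kappa/n).\tag{4.1}$$

Let $P_0$ consist of the $\lfloor\varepsilon n\rfloor$ points of largest norm. If $P_0$ is nonempty, apply Lemma 4.1 to it. Replacing $C$ by the concentric sphere through the origin changes every distance by at most $f(0)$; the case $c=0$ is covered by continuity. By (4.1), the error for $P_0$ is $O(\varepsilon\kappa+|P_0|f(0))=O(\varepsilon\kappa)$.

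Let $R$ be the largest norm in $P\setminus P_0$. If $R=0$, one weighted point represents this set exactly. Otherwise let $I=\lceil\log_2(1/\varepsilon)\rceil$. Divide $P\setminus P_0$ into the shells $\rho/2<\|p\|\le\rho$ with $\rho=2^{-i}R$ and $0\le i<I$, and an inner ball of radius $2^{-I}R\le\varepsilon R$. Apply Lemma 4.2 to each of these $I+1$ sets. The sizes add up to the stated bound.

It remains to bound the sum of $\rho|A|$ over the sets with $r<\rho/8$. We use the inequality $f(p)+f(0)\ge\|p\|-2r$. For a shell it gives
$$\rho|A|\le4\sum_{p\in A}\big(f(p)+f(0)\big).$$
For the inner ball, recall that at least $\varepsilon n$ points of $P$ have norm at least $R$. So $\rho|A|\le\varepsilon nR\le2\sum_{p\in P}(f(p)+f(0))$. By (4.1), the total is $O(\kappa)$. □

### 4.1 Spheres Through the Origin.

We now prove Lemma 4.1. All spheres in this subsection pass through the origin, so $Q=U+L$ and $|L(p)|\le2r\|p\|$. We write $\kappa=\operatorname{cost}(P,C)$.

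#### 4.1.1 A partition into few parts.

**Lemma 4.3.** *The set $P$ can be partitioned into at most $d^2+1$ parts with the following property. For each part $A$ and each sphere through the origin, at least one of $G=Q$ and $G=L$ satisfies $\sum_{p\in A}|G(p)|=O(r\kappa)$.*

*Proof.* Let $\eta\le1/2$ be a small constant and let $\Lambda=2/\eta$. If $\|p\|\le\Lambda r$, then
$$|Q|\le(\|p\|+2r)f\le2\Lambda rf.\tag{4.2}$$
If $\|p\|>\Lambda r$, then $f\ge\|p\|/2$, and so
$$|L|\le2\Lambda rf,\qquad|L|\le\eta U.\tag{4.3}$$

Start with $T=P$. Call a sphere *bad* for $T$ if $\sum_T|L|>2\Lambda(1+1/\eta)r\kappa$. If no sphere is bad, make $T$ the last part; the choice $G=L$ always works for it. Otherwise choose a bad sphere for which
$$A=\{p\in T:\|p\|\le\Lambda r\}$$
is smallest. Make $A$ a part, remove it from $T$, and repeat.

This part has the required property. For a sphere that was not bad, take $G=L$. For a sphere that was bad, the minimality of $A$ means that (4.2) holds on all of $A$, so take $G=Q$.

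It remains to count the steps. Give the index $k$ to the objects of the $k$th step, and put $W_k=\sum_{A_k}U$. By (4.2) and (4.3), $\sum_T|L_k|\le W_k+2\Lambda r_k\kappa_k$. Since the sphere is bad,
$$2\Lambda r_k\kappa_k<\eta W_k .$$
In particular $W_k>0$. The matrix $X_{kl}=-W_l^{-1}\sum_{A_l}L_k$ has rank at most $d$, because each $L_k$ is linear. The $k$th sphere satisfies (4.2) on $A_l$ for $l\le k$, and (4.3) on $A_l$ for $l>k$. Hence
$$|X_{kl}-1|\le\eta W_k/W_l\quad(l\le k),\qquad|X_{kl}|\le\eta\min\{1,W_k/W_l\}\quad(l>k).$$

Suppose that $d^2+1$ bad spheres are chosen. By the Erdős–Szekeres theorem, $W_k$ is monotone along some $d+1$ indices. On these indices, consider the matrix $(X_{kl})$ if $W_k$ is nonincreasing, and the matrix $(X_{kl}W_l/W_k)$ otherwise. In either case it is entrywise within $\eta$ of a lower triangular matrix with unit diagonal and entries in $[0,1]$. For small $\eta$ it is nonsingular, which contradicts the bound on the rank. □

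It suffices to thin each part with error $O(\varepsilon\kappa)$. Fix a part $A$. If all its points are at the origin, one weighted point represents it. Otherwise scale so that its largest norm is $1$.

Consider two subspaces of $\ell_1(A)$: the linear functions, and their span with $U$. Let the functions $F_a$ run through Auerbach bases of both, and set
$$s=1/n+\sum_a|F_a|.$$
Then $\sum_As=O(1)$. The function $G$ of Lemma 4.3 satisfies, on $A$,
$$G=\sum_ag_aF_a\ \text{ with }|g_a|=O(r\kappa),\qquad\text{and so}\quad|G|=O(r\kappa s).\tag{4.4}$$

Put $K=\lceil3\log_2n\rceil$. Divide the unit ball into $K+1$ *regions*: the shells $\rho/2<\|p\|\le\rho$ with $\rho=2^{-i}$ and $0\le i<K$, and the inner ball of radius $\rho=2^{-K}$.

We preserve the function $\|p\|$ in every round. If $r<2^{-K}$, then $|f(p)-\|p\||\le2r$ and $\kappa\ge1-2r\ge1/2$. The final error at such a sphere is thus at most $4nr=O(\varepsilon\kappa)$. From now on assume $r\ge2^{-K}$.

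#### 4.1.2 Splitting the distance.

From $Q=D(D+2r)$ we obtain $f=D+Q_-/r+D_-^2/r$. Consequently,
$$f=\frac{Q_-}r+G\chi+\begin{cases}0&\text{if }G=Q,\\ H_r(\|p\|)&\text{if }G=L,\end{cases}\tag{4.5}$$
where, in the two cases respectively,
$$\chi=\frac{1-D_-/r}{\|p-c\|+r},\qquad\qquad\chi=\frac1{\|p-c\|+\sqrt{U+r^2}}+\frac{D_-^2}{rL}.$$
The last fraction is taken to be $0$ where $D\ge0$.

In both cases $\chi$ is locally Lipschitz, with gradient $O((\|p\|+r)^{-2})$. To see this, note that the two denominators containing $\|p-c\|$ are at least $(\|p\|+r)/2$, and that $D_-$ vanishes for $\|p\|\ge2r$. Inside the sphere we have $|L|=U+Q_-\ge rD_-$. So the last fraction tends to zero at the sphere, and its gradient inside has norm at most $4/r^2$. Since $d\ge2$ and $r\ge2^{-K}$, it follows that
$$\chi\text{ is }O\big((\rho+r)^{-2}\big)\text{-Lipschitz on the region of radius }\rho.\tag{4.6}$$

When $G=L$, we have $H_r(\|p\|)\le f+|L|/r$. Since $A$ contains a point of norm $1$, this gives
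$$H_r(1)\le\sum_{p\in A}H_r(\|p\|)=O(\kappa).\tag{4.7}$$

#### 4.1.3 One round.

Let $\eta$ be a small constant and let $M=\lceil m/K\rceil$. Assume that $M$ exceeds a large constant, chosen in terms of $\eta$. Put
$$\Delta_m=\begin{cases}K^{1/4}m^{-5/4}&(d=2),\\ m^{-1/\alpha}\log^2m&(d\ge3).\end{cases}$$
We give constraints of total price $O(\eta m)$ that ensure
$$\mathcal E(f)=O\big(\Delta_m+e^{-\Omega(m/K)}\big)\,\kappa.\tag{4.8}$$
Fact 2.1 then applies once $\eta$ is small enough. Write $\sigma=\frac12-\frac3{2d}=1-\frac1\alpha$. This equals $-1/4$ for $d=2$ and is nonnegative for $d\ge3$. We treat the three terms of (4.5) in turn.

**The term $H_r$.** Here $G=L$. On each shell, preserve $U^j$ for all $0\le j\le\eta M$. On the complex disc $|u-\rho^2|\le7\rho^2/8$, the function $u/(\sqrt{u+r^2}+r)$ is analytic and has modulus $O(H_r(\rho))$. On the shell we have $|U-\rho^2|\le3\rho^2/4$. So a Taylor polynomial in $U$ of degree at most $\eta M$ approximates $H_r(\|p\|)$ there within $O((6/7)^{\eta M}H_r(\rho))$.

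The total weight of a shell never changes, and $H_r(\rho)\le4H_r(\|p\|)$ on the shell. By (4.7), the shells together contribute $O(e^{-\Omega(M)}\kappa)$. By convexity, the inner ball contributes at most $n2^{-K}H_r(1)=O(\kappa/n^2)=O(\Delta_m\kappa)$.

**The term $G\chi$.** For a region of radius $\rho$, let $N$ be the larger of $M$ and the number of points of $B$ in the region. For each basis function $F_a$ and each of the two formulas for $\chi$, apply Lemma 2.1 with
$$k=\eta N,\qquad y_p=p/\rho,\qquad\Psi(y,c)=\rho^{-1}(\rho+r)^2\chi(\rho y).$$
Take $z_p$ to be a small constant multiple of $mw_pF_a(p)$. The hypotheses hold by (2.1) and (4.6). The values of $N$ sum to $O(m)$, so the price is $O(\eta m)$. By (4.4), the region contributes
$$O\Big(\kappa\cdot\frac{r\rho}{(\rho+r)^2}\cdot\frac{N^\sigma}m\Big).$$
Since $M\le N\le m$, we have $N^\sigma/m=O(\Delta_m)$. The factors $r\rho/(\rho+r)^2$ sum to $O(1)$ over dyadic $\rho$. Hence $\mathcal E(G\chi)=O(\Delta_m\kappa)$.

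**The term $Q_-/r$.** Order $B$ by increasing $U/s$. We claim that there is a fixed family of $O(K)$ prefixes such that, for each sphere, one of them contains all points of $B$ with $Q<0$ and satisfies $|Q|=O(r\kappa s)$ throughout.

If $G=Q$, all of $B$ serves. If $G=L$, use (4.4) to choose a power of two $t=\Theta(r\kappa)$ with $|L|\le ts$, and take the prefix $\{U/s\le t\}$. It contains every point with $Q<0$, since $U<|L|$ at such a point. On this prefix $|Q|\le2ts$. By (4.7), $t=\Omega(rH_r(1))=\Omega(n^{-3})$, while $U/s\le n$ everywhere. So only $O(K)$ prefixes arise, and the claim follows.

Cut the ordered set $B$ into $O(K)$ intervals of at most $M$ points, with a cut at the end of each of these prefixes. Build a complete binary tree over the intervals, adding empty intervals if necessary. At height $l$ there are $O(K/2^l)$ blocks, each with at most $N_l=2^lM=O(m)$ points. Each of our prefixes is a disjoint union of blocks, at most one of each height.

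Fix a block of height $l$. Restrict the span of $U$ and the linear functions to the block, and give it the norm $\max_p|w_pF(p)|$. By Fact 2.5, there are fixed vectors $Z_p\in[-1,1]^{d+1}$ such that every $Q$ can be written on the block as
$$w_pQ(p)=\langle u,Z_p\rangle,\qquad\|u\|_\infty\le\max_p|w_pQ(p)|.$$
Apply Lemma 2.1 to the points with $Z_p\ne0$, using $\Psi(y,u')=\langle u',y\rangle_-$ on $\mathbb S^d\times\mathbb S^d$ and
$$y_p=Z_p/\|Z_p\|,\qquad z_p=\|Z_p\|/\sqrt{d+1},\qquad k=\eta N_l/(l+1)^2 .$$
The price over all blocks is $O(\eta m\sum_l(l+1)^{-2})=O(\eta m)$.

On a block inside the prefix of a given sphere, (2.1) gives $\|u\|=O(r\kappa/m)$. Therefore
$$\mathcal E(Q_-/r)=O\Big(\frac\kappa m\sum_lN_l^\sigma(l+1)^{3/d}\Big).$$
For $d=2$ the sum is $O(M^{-1/4})$. For $d\ge3$ it is $O(m^\sigma\log^2m)$. Either way the contribution is $O(\Delta_m\kappa)$, and (4.8) is proved.

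*Proof of Lemma 4.1.* On each part, perform rounds as long as $m$ exceeds a large constant times the size bound in the lemma. Since $m$ decreases geometrically, the errors (4.8) sum to a constant times the bound for the last round. This is $O(\varepsilon\kappa)$; for $d\ge3$ we use here that $2\alpha<4$. □

### 4.2 Points at a Single Scale.

The proof of Lemma 4.2 follows the pattern of Matoušek's argument for zonoids [14].

*Proof of Lemma 4.2.* Scale so that $\rho=1$. Let the functions $F_a$ form an Auerbach basis for the restriction of $\mathcal Q$ to $A$, with the $\ell_1$ norm, and put $s=\sum_a|F_a|$.

We factor $D=G\psi$ with $G\in\mathcal Q$ in one of two ways.

1. If $r\ge1/8$ or $\|c\|\ge2$, let $t=1+\|c\|+r$, $G=Q/t$ and $\psi=t/(\|p-c\|+r)$. Then $\psi=\Theta(1)$ on the unit ball.
2. Otherwise let $G=1$ and $\psi=D$.

In both cases $\psi$ is bounded and $O(1)$-Lipschitz on the unit ball, and its second derivatives are $O(1/\|p-c\|)$. Put $\gamma=\sum_A|G|$, so that $|G|\le\gamma s$ and $f=O(\gamma s)$ on $A$. We have $\gamma=\Theta(\operatorname{cost}(A,C))$ in the first case and $\gamma=|A|$ in the second. It thus suffices to achieve error $O(\varepsilon\gamma)$, and we may assume $\gamma>0$.

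Consider one round, and let $h=m^{-1/d}$. Take the path on $B$ given by Fact 2.4. Each set $\{F_a/s>\tau\}$ is a Boolean combination of $O(1)$ sets $\{F>0\}$ with $F\in\mathcal Q$, so it separates $O(mh)$ edges. Integrating over $\tau\in[-1,1]$ shows that $F_a/s$ has total variation $O(mh)$ along the path. The same holds for each coordinate function. So, for a small constant $\eta$, we can cut the path into at most $\eta m$ *pieces*, each having $O(1)$ points, on which all these functions vary by $O(h)$.

On each piece, preserve all polynomials of degree at most $3$. This has price $O(\eta m)$, and it makes $x$ orthogonal to a subspace $E\subseteq\mathbb R^B$. Let $v_C=(w_pf(p)/\gamma)_{p\in B}$. We claim that the Euclidean distance from $v_C$ to $E$ is
$$O\big(\sqrt{mh^3}/m\big)=O(m^{-1/\alpha}).\tag{4.9}$$
By (2.1), it is enough to approximate $f$ on each piece by a cubic, with error $O(e\gamma s)$, in such a way that the numbers $e^2$ sum to $O(mh^3)$ over the pieces.

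The set $\{Q>0\}$ splits $O(mh)$ pieces. On such a piece $f=O(h\gamma s)$. In the first case this is because $G/s$ varies by $O(h\gamma)$ and takes both positive and nonpositive values. In the second case it is because $f=O(h)$ and $\gamma s\ge1$. So these pieces can use the zero polynomial with $e=h$, and they contribute $O(mh^3)$.

On any other piece, $f=\pm G\psi$ with a fixed sign. Suppose the piece has diameter $\ell>0$ and lies at distance $\delta$ from $c$; pieces of diameter zero need no approximation. Replacing $\psi$ by a suitable affine function gives a cubic with $e=\ell^2/(\ell+\delta)$.

For $\theta\ge h$, the pieces with $\delta\le\theta$ lie in a cube of side $O(\theta)$. Each axis-parallel hyperplane splits $O(mh)$ pieces, so their diameters sum to $O(\theta mh)$. Now group the pieces by the least $\theta\in\{h,2h,4h,\dots\}$ with $\delta\le\theta$. Within a group, $e^2=O(h^3\theta^{-2}\ell)$, so the group contributes $O(mh^4/\theta)$. Summing over $\theta$ gives $O(mh^3)$ and proves (4.9).

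The entries of $v_C$ are $O(1/m)$ and are semialgebraic in $(c,r,\gamma)$. By Fact 2.2, rounding them down to multiples of $m^{-3}$ leaves $m^{O(1)}$ possibilities, much as in the discretization of [17]. For each possibility choose one vector $v_C$, and constrain its component orthogonal to $E$ with $\lambda=O(\sqrt{\log m})$. These constraints can be given total price at most $1$. Every $v_C$ is within $\ell_1$ distance $m^{-2}$ of a chosen vector. Hence, for every sphere,
$$\mathcal E(f)=O\big(\gamma\,m^{-1/\alpha}\sqrt{\log m}\big).$$
Perform rounds while $m$ exceeds a large constant times $\varepsilon^{-\alpha}\log^{\alpha/2}(1/\varepsilon)$. The errors sum to $O(\varepsilon\gamma)$. □

## 5 Conclusions

For small $\varepsilon$ and $\log n\ge\log^7(1/\varepsilon)$, Theorems 3.1 and 4.1 determine, up to a constant factor, how far the size of the circle fitting coreset of [17] can be reduced. Several questions remain.

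- In the rest of the range $n\ge1/\varepsilon$, the planar bounds differ by a factor of at most $O(\log^{6/5}(1/\varepsilon))$. This loss comes entirely from the applications of Lemma 4.2. For $d\ge3$, a factor $\log^4(1/\varepsilon)$ remains in the first term.
- The construction of [17] runs in near-linear time. We have not shown that coresets of the size in Theorem 4.1 can be computed as quickly.
- Our lower bounds use the nonnegativity of the weights. We do not know whether they extend to signed weights.
- The corresponding questions for cylinders, and for sums of other powers of the distance, are not addressed here.
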